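\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\SNR}{{\rm SNR}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\begin{document}
\title{Initializing Regularized EM: A Unified Reduction and\\ Computational Lower Bounds for Low Rank Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High dimensional guarantees for EM are local. Consider a symmetric mixture of two linear regressions whose parameter is a $p_1\times p_2$ matrix of rank $r$. \citet{yc} showed that regularized EM is nearly optimal from about $r(p_1+p_2)$ samples, provided the signal-to-noise ratio is large and the algorithm starts near the truth. We show that, under a weighted form of the tensor PCA conjecture, such a start cannot be computed efficiently. At every fixed signal-to-noise ratio, no polynomial time algorithm with $o(p_1p_2)$ samples can even correlate with a uniformly random rank one parameter. A spectral method that ignores the rank succeeds with $O(p_1p_2)$ samples, so low rank structure saves at most a constant factor. The proof is an average-case reduction that builds the Gaussian design one coordinate at a time, using each coordinate to cancel part of the noise left by the earlier ones. The same framework gives the computational threshold for unbalanced mixtures and a lower bound for phase retrieval of low rank matrices.
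\end{abstract}

\section{Introduction}
This paper asks whether the statistical guarantees of regularized EM can be attained from the data alone in polynomial time. We study low rank mixed regression, in which one observes $n$ independent copies of
\begin{equation}\label{eq:model}
Y=Z\langle X,\Gamma^*\rangle+W.
\end{equation}
Here $X\in\RR^{p_1\times p_2}$ has independent $\cN(0,1)$ entries, $Z$ is an unobserved random sign, $W\sim\cN(0,\sigma^2)$, and $\Gamma^*$ has rank $r$. Let $\SNR=\|\Gamma^*\|_F/\sigma$. For a fair sign and $\SNR$ above a constant, \citet{yc} proved that EM with a nuclear norm penalty converges linearly using $O(r(p_1+p_2))$ samples per iteration. Their theorem assumes a starting point within distance $\|\Gamma^*\|_F/1600$ of $\Gamma^*$. The usual spectral initializer needs order $p_1p_2$ samples, which removes the benefit of regularization.

Our main contribution is a reduction from order four tensor PCA which shows that this cost is unavoidable if tensor PCA is hard. It has the following consequences.
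\begin{itemize}
\item For a fair sign and any fixed $\SNR$, polynomial time initialization needs $\Omega(p_1p_2)$ samples, even at rank one. This is tight, with no logarithmic gap. The bound $(p_1p_2)^{1-o(1)}$ persists up to $\SNR=\exp(o(\sqrt{\log p_1p_2}))$ (Theorem \ref{thm:balanced}).
\item Let $\EE Z=\delta$. For $p\times p$ matrices of bounded rank and bounded $\SNR$, the polynomial time sample complexity of initialization is, up to a factor $p^{o(1)}$,
\[
\min\Big\{\frac{p^2}{\SNR^4},\ \frac{p}{\delta^2\,\SNR^2}\Big\}.
\]
Exhaustive search needs only $O(p/\SNR^4)$ samples (Proposition \ref{prop:upper} and Theorem \ref{thm:unbalanced}).
\item Phase retrieval of a rank one matrix from Gaussian intensity measurements, at any fixed positive noise level, needs $(p_1p_2)^{1-o(1)}$ measurements (Corollary \ref{cor:pr}).
\end{itemize}
The reductions are unconditional. The lower bounds assume Conjecture \ref{conj}, which is the tensor PCA conjecture with the entries of the spike allowed to have known, unequal magnitudes. We show that it satisfies the same low degree bound as the usual conjecture, but we do not derive it from that conjecture. The usual conjecture alone gives the lower bound $p^2$ whenever $\SNR^2=o(1/\log p)$ (Corollary \ref{cor:flat}). Our results do not cover $\sigma=0$.

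\subsection*{Background and Related Work}
The local analysis of EM by \citet{bwy} was carried to high dimensions by \citet{wgnl} and \citet{yc}. Without structural assumptions, symmetric mixed regression can be solved efficiently at the minimax rate \citep{cyc,khc}. \citet{cmpc} learn mixtures of low rank matrices from a number of samples nearly linear in $p_1+p_2$. They assume that the components have weakly correlated singular subspaces, which excludes the pair $\pm\Gamma^*$. For phase retrieval of a low rank matrix, \citet{lber} obtain near optimal sample complexity given a good anchor matrix, and give a partial result on computing one from Gaussian measurements.

Lower bounds have mostly concerned the sparse version of \eqref{eq:model}. \citet{flwy} treat statistical query algorithms, and \citet{av} treat low degree polynomials at all noise levels. \citet{bb} give a reduction from a bipartite variant of planted clique, and \citet{lbp} transfer this hardness to other even link functions. The reduction of Brennan and Bresler needs the sample size to exceed a high power of the sparsity. It therefore applies at polynomially vanishing $\SNR$, outside the range of the EM guarantees. We know of no earlier reduction for the low rank model at any $\SNR$.

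We borrow two devices. One is to apply a known linear map to a Gaussian observation and then add noise to restore an isotropic covariance, as in the dense Bernoulli rotations of \citet{bb}. The other, used only for phase retrieval, is rejection sampling from a signed deconvolution kernel, as in \citet{lbp}. The new ingredients are the sequential construction of the design and the multiscale weights that let it reach large $\SNR$.

\medskip\noindent{\bf Notation:} Let $d=p_1p_2$ and $p=\min\{p_1,p_2\}$. We identify a matrix with a vector in $\RR^d$ by stacking its columns, and write $\odot$ for the entrywise product. We scale \eqref{eq:model} so that $\|\Gamma^*\|_F^2+\sigma^2=1$ and put
\[
\theta=\|\Gamma^*\|_F^2,\qquad \gamma=\log(1+\SNR^2)=-\log(1-\theta).
\]
Thus $\gamma/(1+\gamma)\le\theta\le\gamma$, and both are of order $\SNR^2$ when $\SNR$ is bounded. Limits are taken as $p\to\infty$, with $p_1,p_2,n$ and $1/\SNR$ bounded by a polynomial in $p$. The letter $C$ denotes an absolute constant. Algorithms may use real arithmetic and draw exact Gaussian and uniform variables. The \emph{advantage} of a test is its acceptance probability under the alternative minus that under the null.

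Section \ref{sec:alg} describes the reduction and the example models. Section \ref{sec:gen} states the hardness assumption and the general guarantees. Section \ref{sec:app} applies them to each model, and Section \ref{sec:proof} proves them. The remaining proofs are in the appendices.

\section{Sequential Reduction}\label{sec:alg}
\subsection{Algorithm}
Write $w\in\RR^d$ for $\Gamma^*$ and let $t=ZY=\langle X,w\rangle+ZW$. The pair $(t,X)$ is jointly Gaussian and independent of $Z$. So \eqref{eq:model} is equivalent to
\begin{equation}\label{eq:cond}
t\sim\cN(0,1)\text{ independent of }Z,\qquad Y=Zt,\qquad X\mid t,Z\sim\cN(tw,\,I_d-ww^\top).
\end{equation}
At large $\SNR$ the conditional variance along $w$ is close to zero. A reduction must therefore remove almost all the noise in a direction that it does not know.

We do this in small steps. Let $R_j=1-\sum_{k<j}w_k^2$. The residual $t-\sum_{k<j}w_kX_k$ is independent of $X_1,\dots,X_{j-1}$. It has variance $R_j$ and covariance $w_j$ with $X_j$. Hence
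\begin{equation}\label{eq:seq}
X_j\mid t,X_1,\dots,X_{j-1}\ \sim\ \cN\Big(\frac{w_j}{R_j}\Big(t-\sum_{k<j}w_kX_k\Big),\ 1-\frac{w_j^2}{R_j}\Big).
\end{equation}
Suppose $w=\omega\odot s$, with known magnitudes $\omega_j>0$ and unknown signs $s_j$. The mean in \eqref{eq:seq} is linear in $ts_j$ and in the products $s_ks_j$, so noisy observations of these quantities are enough to sample from it.

Accordingly, the input is a pair of matrices $A\in\RR^{d\times d}$ and $B\in\RR^{n_0\times d}$ with independent entries
\begin{equation}\label{eq:input}
A_{kj}\sim\cN(m_km_js_ks_j,\,1),\qquad B_{ej}\sim\cN(h_em_j\eta_es_j,\,1).
\end{equation}
The weights $m_j,h_e>0$ are known, and $\eta\in\{\pm1\}^{n_0}$ is a second hidden sign vector. The algorithm also takes \emph{seeds} $g_1,\dots,g_n\in\RR$ and an \emph{assignment} $e:[n]\to[n_0]$. Sample $i$ will have
\[
t_i=\eta_{e(i)}g_i,
\]
a value that the algorithm knows only up to sign. Put $c_j=\omega_j^2/m_j^2$, and define $L\in\RR^{n\times n}$ by $L_{ii'}=g_ig_{i'}\mathbf 1\{e(i)=e(i')\}/h_{e(i)}^2$.

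\begin{algorithm}[htb]
\caption{Sequential Construction of the Design}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Matrices $A,B$, weights $m,h$, magnitudes $\omega$ with $\|\omega\|_2<1$, seeds $g$, assignment $e$.
\FOR{$j=1,\dots,d$}
\STATE {\bf Feedback step:} compute $z^j\in\RR^n$ and its covariance $\Sigma_j$,
\[
z^j=\frac{\omega_j}{m_jR_j}\Big[\Big(\frac{g_iB_{e(i),j}}{h_{e(i)}}\Big)_{i\le n}-\sum_{k<j}\frac{\omega_k}{m_k}A_{kj}\,x^k\Big],\qquad
\Sigma_j=\frac{c_j}{R_j^2}\Big[L+\sum_{k<j}c_k\,x^k(x^k)^\top\Big].
\]
\STATE {\bf Completion step:} let $S_j=(1-\omega_j^2/R_j)I_n-\Sigma_j$. If $S_j\succeq0$, draw $x^j\sim\cN(z^j,S_j)$. Otherwise set $x^j=0$.
\ENDFOR
\ENSURE The $n\times d$ design matrix $\mathbf X$ with columns $x^1,\dots,x^d$.
\end{algorithmic}
\end{algorithm}

\subsection{Example Models}
We treat three models with standard Gaussian design.
\begin{itemize}
\item \emph{Balanced mixed regression} is \eqref{eq:model} with $\EE Z=0$.
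\item \emph{Unbalanced mixed regression} is \eqref{eq:model} with $\EE Z=\delta\in[0,1]$.
\item \emph{Phase retrieval} has $Y=\langle X,\Gamma^*\rangle^2+W$, with $\|\Gamma^*\|_F=1$ and $W\sim\cN(0,\tau^2)$.
\end{itemize}
All parameters other than $\Gamma^*$ are known. In the lower bounds $\Gamma^*/\|\Gamma^*\|_F=uv^\top$, where $u,v$ are independent uniform unit vectors. An estimator $\widehat\Gamma$ of unit Frobenius norm \emph{succeeds} if
\begin{equation}\label{eq:succ}
|\langle\widehat\Gamma,\Gamma^*\rangle|\ge d^{-1/5}\|\Gamma^*\|_F.
\end{equation}
This asks for much less than a point in the basin of attraction of EM.

\section{General Computational Guarantees}\label{sec:gen}
\subsection{Framework}
\subsubsection{Weighted Tensor PCA}
Given known weights $a\in(0,\infty)^N$, the problem is to distinguish
\[
H_0:\ T=G\qquad\text{from}\qquad H_1:\ T=(a\odot\xi)^{\otimes4}+G.
\]
Here $G\in(\RR^N)^{\otimes4}$ has independent $\cN(0,1)$ entries, and $\xi$ is uniform on $\{\pm1\}^N$. Let $\Lambda=\sum_ia_i^4$. The Gaussian statistic $\sum_{i,j}a_i^2a_j^2T_{iijj}$ has standard deviation $\Lambda$ and mean $0$ or $\Lambda^2$. So constant advantage is easy to achieve when $\Lambda$ is bounded below. We assume that this threshold is the right one.

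\begin{conjecture}\label{conj}
Suppose $N\to\infty$, $\Lambda\to0$, and $\max_ia_i\le N^{-c}$ for some constant $c>0$. Then every polynomial time test, given $a$ and $T$, has advantage $o(1)$.
\end{conjecture}

With equal weights the spike has entries $\pm\Lambda/N$. This is the usual conjecture for tensor PCA with a Rademacher spike \citep{rm,kwb,wam}. The bound on $\max_i a_i$ excludes a few heavy coordinates whose signs could be enumerated. The standard low degree evidence for the conjecture depends on the weights only through $\Lambda$.

\begin{proposition}\label{prop:ld}
For all weights $a$ and all $D\le1/(22\Lambda^2)$, the projection of the likelihood ratio onto polynomials of degree at most $D$ has squared $L^2(H_0)$ norm at most $1+44\Lambda^2$.
\end{proposition}
\begin{proof} See Appendix \ref{app:supp}. \end{proof}

To obtain the input \eqref{eq:input}, split $[N]$ into sets $U,V,I,J$ of sizes $p_1,p_2,n_1,n_1$. Identify $[d]$ with $U\times V$, and identify $[n_0]$ with $I\times J$, so that $n_0=n_1^2$. For $k=(u,v)$, $j=(u',v')$ and $e=(i,i')$ put
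\begin{equation}\label{eq:blocks}
A_{kj}=T_{uvu'v'},\qquad B_{ej}=T_{ii'u'v'},\qquad A'_{kj}=T_{vuv'u'}.
\end{equation}
Under $H_1$ and given $\xi$, \eqref{eq:input} holds with
\[
m_{(u,v)}=a_ua_v,\quad s_{(u,v)}=\xi_u\xi_v,\quad h_{(i,i')}=a_ia_{i'},\quad \eta_{(i,i')}=\xi_i\xi_{i'},
\]
and $A'$ is an independent copy of $A$. Under $H_0$ the same holds with $s=0$. If $\omega_{(u,v)}$ depends only on $v$, then $w=\omega\odot s$ has rank one under $H_1$.

\subsubsection{Conditions on the Parameters}
The first condition limits the noise that enters through $B$.
\begin{condition}[Load $(K,\epsilon_0)$]\label{c:load}
The seeds are independent $\cN(0,1)$ variables, and their signs are independent of $(e,|g_1|,\dots,|g_n|)$. With probability at least $1-\epsilon_0$,
\[
\|L\|_2=\max_{e\in[n_0]}\ h_e^{-2}\sum_{i:\,e(i)=e}g_i^2\le K.
\]
\end{condition}
The second leaves room for the completion step.
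\begin{condition}[Noise Budget $(K)$]\label{c:budget}
For every $j\in[d]$ we have $\omega_j^2/R_j\le1/2$ and
\[
\frac{c_j}{R_j^2}\Big(K+2\sum_{k<j}c_k+8n\max_kc_k\Big)\le\frac12.
\]
\end{condition}

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Fix $s$ and $\eta$, and assume Conditions \ref{c:load} and \ref{c:budget}. Let $\cD$ be any random element that includes $(g,e)$ and is independent of $(A,B)$. Let $\mathbf X$ be the output of Algorithm \ref{alg}, run with fresh randomness, and put $\epsilon_1=\epsilon_0+de^{-n/2}$.
\begin{enumerate}
\item[(a)] If $s\in\{\pm1\}^d$, then $(\cD,\mathbf X)$ is within total variation $\epsilon_1$ of $(\cD,\mathbf X^*)$. Given $\cD$, the rows of $\mathbf X^*$ are independent with laws $\cN(t_iw,I_d-ww^\top)$, where $w=\omega\odot s$. The $t_i$ are independent $\cN(0,1)$ variables.
\item[(b)] If $s=0$, then $(\cD,\mathbf X)$ is within total variation $\epsilon_1+(n\sum_j\omega_j^4/R_j^2)^{1/2}$ of $(\cD,\mathbf G)$, where $\mathbf G$ is a standard Gaussian matrix independent of $\cD$.
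\end{enumerate}
\end{theorem}

The difficulty is to meet Condition \ref{c:budget} with $\theta$ near one while $\Lambda\to0$. Equal weights cannot do this, because summing the condition over $j$ then gives $\theta^2\le\sum_jm_j^4\le\Lambda^2$. We instead spread the weights over $H$ scales of geometrically growing size. Each scale adds about $\lambda^2/H$ to $\sum_jm_j^4$, and it lowers $\log R_j$ by about $\lambda/\sqrt H$. The total cost is $\lambda^2$ for every $H$, while the total gain $\lambda\sqrt H$ is unbounded. The next lemma makes this precise.

\begin{lemma}[Multiscale weights]\label{lem:profile}
Let $\gamma,\lambda>0$ and $H\ge\max\{1,4\gamma\}$, and suppose $q:=p_2/(e^H-1)\ge1$. Put $\kappa=\gamma/H$ and $\psi_l=(q/(q+l))^\kappa$. Number the elements of $V$ by $l=1,\dots,p_2$, and for $u\in U$ set
\[
a_u^4=\frac{\lambda}{p_1},\qquad a_l^4=\frac{\lambda}{H(q+l)},\qquad \omega_{(u,l)}^2=\frac{\psi_{l-1}-\psi_l}{p_1}.
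\]
Let $\nu=2\gamma/(\lambda\sqrt H)$ and $\mu=\nu\sqrt{e^H/d}$. Then
\[
\|\omega\|_2^2=1-e^{-\gamma},\qquad \sum_{i\in U\cup V}a_i^4\le2\lambda,\qquad \max_jc_j\le\mu,\qquad\sum_j\frac{\omega_j^4}{R_j^2}\le\frac{4\gamma^2e^H}{d}.
\]
Moreover, Condition \ref{c:budget} holds whenever
\begin{equation}\label{eq:budget}
\mu K+8\nu^2+8n\mu^2\le1/2.
\end{equation}
\end{lemma}

The last ingredient turns an estimator into a test. It also removes the special shape of $w$, by a random rotation.

\begin{lemma}[Verification]\label{lem:test}
Suppose $w=\omega\odot s$ has rank one under $H_1$, and $\max_jc_j\le\theta d^{-0.45}$. Suppose a polynomial time procedure that does not read $A'$ produces a list of data sets. Assume that under $H_1$, given $\xi$, some member of the list is within total variation $o(1)$ of $n$ samples from one of the example models, with parameter proportional to $w$. The index of this member may be random and unknown. Then a polynomial time estimator for that model with success probability $\pi$ yields a polynomial time test with advantage at least $\pi-o(1)$.
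\end{lemma}

All three statements are proved in Section \ref{sec:proof}.

\section{Applications to Example Models}\label{sec:app}
We first record the upper bounds that our lower bounds match. They follow from standard arguments.

\begin{proposition}\label{prop:upper}
Let $\Gamma^*$ in \eqref{eq:model} have rank at most $r$, and fix $\zeta\in(0,1)$. There is a constant $C_\zeta$ such that $\Gamma^*$ can be estimated up to sign, with Frobenius error $\zeta\|\Gamma^*\|_F$ and probability $1-o(1)$,
\begin{enumerate}
\item[(a)] by exhaustive search, if $n\ge C_\zeta\, r(p_1+p_2)/\theta^2$;
\item[(b)] in polynomial time, if $n\ge C_\zeta\min\{d/\theta^2,\ r(p_1+p_2)/(\delta^2\theta)\}$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:mlr}. \end{proof}

\subsection{Balanced Mixed Regression}
To avoid losing a logarithm, we assign the larger seeds to the larger weights.

\begin{lemma}[Load of the sorted assignment]\label{lem:sorted}
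Let $n_1=\lceil\sqrt n\rceil$ and $\lambda>0$. There are weights on $I\cup J$, and an efficiently computable assignment, such that $\sum_{I\cup J}a_i^4=2\lambda$, $\max_{I\cup J}a_i^4\le C\lambda\log^2(2n)/n_1$, and Condition \ref{c:load} holds with $K=C\sqrt n/\lambda$ and $\epsilon_0=1/n$.
\end{lemma}
\begin{proof} See Appendix \ref{app:mlr}. \end{proof}

\begin{theorem}[Balanced mixed regression]\label{thm:balanced}
Let $n\ge p$, and suppose
\begin{equation}\label{eq:regime}
\Delta:=\frac{p_1p_2}{n\gamma^2}\to\infty,\qquad\gamma^2=o(\log\Delta).
\end{equation}
There are weights as in Conjecture \ref{conj}, and a polynomial time map from $T$ to $n$ pairs $(Y_i,X_i)$, with the following properties up to total variation $o(1)$.
\begin{enumerate}
\item[(a)] Under $H_0$, all responses and covariates are independent standard Gaussians.
\item[(b)] Under $H_1$, for every $\xi$, the pairs are independent samples of balanced mixed regression with the given $\SNR$ and a rank one parameter determined by $\xi$.
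\end{enumerate}
Under Conjecture \ref{conj}, every polynomial time estimator succeeds with probability $o(1)$.
\end{theorem}

\begin{proof}
Use the weights of Lemmas \ref{lem:profile} and \ref{lem:sorted} with
\[
H=\max\{1,\gamma\sqrt{\log\Delta}\},\qquad
\lambda=\max\Big\{\Big(\frac{\gamma^2}{H}\Big)^{1/4},\ \Big(\frac{e^H}{\Delta}\Big)^{1/8},\ \frac1{\log p}\Big\}.
\]
By \eqref{eq:regime} we have $H=o(\log\Delta)$, $\gamma^2/H\to0$ and $\gamma/H\to0$. Hence $\lambda\to0$. Since $\log\Delta=O(\log p)$, we also have $e^H=p^{o(1)}$. So Lemma \ref{lem:profile} applies for large $p$. The weights satisfy $\Lambda\le4\lambda\to0$ and $\max_ia_i^4\le p^{-1/2+o(1)}$, and $N$ is polynomial in $p$. They therefore meet the hypotheses of the conjecture.

The choice of $\lambda$ gives
\[
\nu\le2\lambda,\qquad \mu\sqrt n\le\frac2\lambda\Big(\frac{e^H}{\Delta}\Big)^{1/2}\le2\lambda^3,\qquad \mu K\le2C\lambda^2,
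\]
so \eqref{eq:budget} holds for large $p$. Run Algorithm \ref{alg} and output the rows of $\mathbf X$ together with $Y_i=f_ig_i$, where the $f_i$ are independent fair signs. Apply Theorem \ref{thm:main} with $\cD=(g,e,f)$.

Part (a) follows because $n\sum_j\omega_j^4/R_j^2\le4e^H/\Delta\to0$. For (b), put $Z_i=f_i\eta_{e(i)}$. These are independent fair signs, independent of $(t_i)$, and $Y_i=Z_it_i$. Thus the ideal output has exactly the law \eqref{eq:cond}.

Finally, $\max_jc_j/\theta\le2(1+\gamma)e^{H/2}/(\lambda\sqrt d)=d^{-1/2+o(1)}$, so Lemma \ref{lem:test} gives the last claim.
\end{proof}

For fixed $\SNR$, however large, \eqref{eq:regime} says exactly that $n=o(p_1p_2)$. For vanishing $\SNR$ it says that $n=o(p_1p_2/\SNR^4)$. Both match Proposition \ref{prop:upper}(b). If $n\le d^{1-\epsilon}$ for a fixed $\epsilon>0$, it allows any $\SNR\le\exp(o(\sqrt{\log p}))$. In particular, the theorem covers polynomially many steps of regularized EM, with any efficiently computable starting point and penalty sequence.

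The hardness is not special to rank one. Let $S$ be an $r\times r$ diagonal matrix of unit Frobenius norm, and let $\iota(M)=M\otimes S$, which is an isometry. Replace each $X_i$ by $\iota X_i+({\rm Id}-\iota\iota^*)G_i$ with a fresh standard Gaussian matrix $G_i$. This gives samples with parameter $\Gamma^*\otimes S$, and $\iota^*$ maps estimates back. So for bounded $r$, constant correlation needs the same order of samples for every prescribed list of singular values.

At low $\SNR$, unequal weights are not needed.

\begin{corollary}[Equal weights]\label{cor:flat}
Let $p_1=p_2=p$, $p\le n\le p^2$ and $\SNR^2=o(1/\log p)$. If Conjecture \ref{conj} holds for equal weights, then every polynomial time estimator succeeds with probability $o(1)$. If $\SNR\le p^{-\Omega(1)}$, it suffices to assume the conjecture for equal weights with $\Lambda\le N^{-\Omega(1)}$.
\end{corollary}
\begin{proof}
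Take $n_1=p$, $N=4p$, $\omega_j^2=\theta/d$ and a fixed injective assignment. Let $a_i^4=\Lambda/N$ with $\Lambda=\max\{C\sqrt{\theta\log p},\,4p^{-0.1}\}$. Then $c_j=4\theta/(\Lambda p)\le\theta d^{-0.45}$, and $R_j\ge1/2$ for large $p$. A union bound gives Condition \ref{c:load} with $K=32p\log(2n)/\Lambda$ and $\epsilon_0=1/n$. The displayed expression in Condition \ref{c:budget} is at most $16\theta(32\log(2n)+40\theta)/\Lambda^2$, which is at most $1/2$ for large $C$. Conclude as in Theorem \ref{thm:balanced}.
\end{proof}

\subsection{Unbalanced Mixed Regression}
When $\delta>0$, the responses must be correlated with the hidden signs $\eta$. The tensor supplies weak guesses of $\eta$, and these improve as $n_0$ decreases. We therefore let many samples share one entry of $\eta$.

\begin{lemma}[Load of the random assignment]\label{lem:random}
Let $a_i^4=\lambda/n_1$ on $I\cup J$. Let the $e(i)$ be independent and uniform on $[n_0]$, independently of the seeds. Then Condition \ref{c:load} holds with $\epsilon_0=1/p$ and $K=\lambda^{-1}\big(2n/n_1+4n_1\log(pn_0)\big)$.
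\end{lemma}
\begin{proof} See Appendix \ref{app:mlr}. \end{proof}

\begin{theorem}[Unbalanced mixed regression]\label{thm:unbalanced}
Fix $\epsilon>0$. Suppose $\gamma^2=o(\log p)$ and
\[
\frac{\sqrt d}{\gamma}\le n\le p^{-\epsilon}\min\Big\{\frac{d}{\gamma^2},\ \frac{\sqrt d}{\delta^2\gamma}\Big\}.
\]
Under Conjecture \ref{conj}, every polynomial time estimator for mixed regression with $\EE Z=\delta$ succeeds with probability $o(1)$.
\end{theorem}
\begin{proof}
Use the weights of Lemmas \ref{lem:profile} and \ref{lem:random} with
\[
H=\max\{1,\gamma\sqrt{\log p}\},\qquad\lambda=\max\{(\gamma^2/H)^{1/4},\,1/\log p\},\qquad n_1=\big\lceil p^{\epsilon/2}\gamma n/\sqrt d\,\big\rceil.
\]
As before, $\lambda\to0$, $\gamma/H\to0$, $e^H=p^{o(1)}$ and $\nu\le2\lambda$. Also $p^{\epsilon/2}\le n_1\le2p^{\epsilon/2}\gamma n/\sqrt d$. So the weights meet the hypotheses of the conjecture. Since $\mu\le p^{o(1)}\gamma/\sqrt d$,
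\[
n\mu^2\le p^{-\epsilon+o(1)},\qquad
\mu K\le p^{o(1)}\Big(\frac{\gamma n}{\sqrt d\,n_1}+\frac{\gamma n_1}{\sqrt d}\Big)\le p^{-\epsilon/2+o(1)}.
\]
Hence \eqref{eq:budget} holds for large $p$, and $\max_jc_j\le\theta d^{-1/2+o(1)}$.

For $e=(i,i')$, let $\widehat\eta_e$ be the sign of $p_1^{-1/2}\sum_{u\in U}T_{uuii'}$. These sums use no entry of $A$, $B$ or $A'$. Under $H_1$ and given $\xi$, they are independent with laws $\cN(\lambda\eta_e/\sqrt{n_1},1)$. So the average $b^*=n_0^{-1}\sum_e\widehat\eta_e\eta_e$ has mean at least $\lambda/(2\sqrt{n_1})$ and variance at most $1/n_1^2$. By Chebyshev's inequality, $b^*\ge\lambda/(4\sqrt{n_1})$ with probability at least $1-16/(\lambda^2n_1)=1-o(1)$. Since $\delta^2n_1\le2p^{-\epsilon/2}$, on this event $b^*>\delta$ for large $p$.

The number $b^*$ is unknown, but it has only $n_0+1$ possible values. For each such value $b>\delta$, run Algorithm \ref{alg} with fresh seeds and assignment. Output its rows together with $Y_i=f_i\widehat\eta_{e(i)}g_i$, where the $f_i$ are independent signs of mean $\delta/b$.

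Condition on $\xi$ and $\widehat\eta$, and consider the run with $b=b^*$. The signs $Z_i=f_i\widehat\eta_{e(i)}\eta_{e(i)}$ are independent with mean exactly $\delta$, and $Y_i=Z_it_i$. Given $(e,f)$, the $t_i$ are independent standard Gaussians, so they are independent of $(Z_i)$. By Theorem \ref{thm:main}(a) and \eqref{eq:cond}, this run is within total variation $o(1)$ of the model. Lemma \ref{lem:test} completes the proof.
\end{proof}

The restriction $n\ge\sqrt d/\gamma$ only excludes sample sizes at which the responses carry less information, at most $n\gamma/2$ nats, than the number $p_1+p_2$ of parameters. For square matrices and fixed $\SNR$, the threshold $\min\{p^2,p/\delta^2\}$ exceeds the statistical one by a power of $p$ whenever $\delta\le p^{-\Omega(1)}$. So the gap does not depend on exact balance.

\subsection{Phase Retrieval}
Theorem \ref{thm:balanced} applies directly to any response computed from $|Y|$, such as $|\langle X,\Gamma^*\rangle+W|$. Because it allows $\SNR$ to grow, we can also move the noise outside the link function.

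\begin{lemma}\label{lem:pr}
Fix $\tau>0$. A polynomial time map takes $3n$ samples of balanced mixed regression with $\SNR=12\log^3(n)/\tau$ to within total variation $o(1)$ of $n$ samples of phase retrieval, with parameter $\Gamma^*/\|\Gamma^*\|_F$ and noise level $\tau$.
\end{lemma}
\begin{proof} See Appendix \ref{app:pr}. \end{proof}

\begin{corollary}[Low rank phase retrieval]\label{cor:pr}
Fix $\tau>0$ and let $p\le n\le d\exp(-(\log\log d)^3)$. Under Conjecture \ref{conj}, every polynomial time estimator for phase retrieval succeeds with probability $o(1)$.
\end{corollary}
\begin{proof}
For the $3n$ samples in Lemma \ref{lem:pr} we have $\gamma=O(\log\log d)$ and $\log\Delta\ge(1-o(1))(\log\log d)^3$. So \eqref{eq:regime} holds. Compose the maps of Theorem \ref{thm:balanced} and Lemma \ref{lem:pr}, and apply Lemma \ref{lem:test}.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}
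\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $w=\omega\odot s$, which is zero in case (b). In both cases $R_j=1-\sum_{k<j}\omega_k^2$. Define an ideal matrix $\mathbf X^*$ by drawing its columns in order, given $\cD$, from
\begin{equation}\label{eq:kernel}
x^j\mid\cD,x^1,\dots,x^{j-1}\ \sim\ \cN\Big(\frac{w_j}{R_j}\Big(t-\sum_{k<j}w_kx^k\Big),\ \Big(1-\frac{\omega_j^2}{R_j}\Big)I_n\Big),\qquad t=(t_i)_{i\le n}.
\end{equation}

We first identify the law of $\mathbf X^*$. By Condition \ref{c:load}, given $e$ and the absolute values of the seeds, the signs of the seeds are independent and fair. Hence the $t_i=\eta_{e(i)}g_i$ are independent standard Gaussians. In case (a), \eqref{eq:seq} shows that $\mathbf X^*$ has the conditional law stated in the theorem. After averaging over $\cD$, it is a standard Gaussian matrix. In case (b), $\mathbf X^*$ is independent of $\cD$. It is a standard Gaussian matrix whose $j$th column has been multiplied by $(1-\omega_j^2/R_j)^{1/2}\le1$.

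Next we compare one step of the algorithm with \eqref{eq:kernel}. Step $j$ reads only the $j$th columns of $A$ and $B$, and these are independent of $\cD,x^1,\dots,x^{j-1}$. Given this history, $z^j$ is therefore Gaussian with covariance $\Sigma_j$ and mean
\[
\frac{\omega_j}{m_jR_j}\,m_js_j\Big[(\eta_{e(i)}g_i)_{i\le n}-\sum_{k<j}\omega_ks_kx^k\Big]=\frac{w_j}{R_j}\Big(t-\sum_{k<j}w_kx^k\Big).
\]
The matrix $S_j$ is a function of the history. On histories with $S_j\succeq0$, the conditional law of $x^j$ is exactly \eqref{eq:kernel}. We can thus couple $\mathbf X$ and $\mathbf X^*$ so that they agree until the first $j$ with $S_j\not\succeq0$. The total variation distance is at most the probability that such a $j$ exists \emph{in the ideal process}.

In the ideal process the columns are unconditionally independent Gaussians with covariance at most $I_n$, as described above. Lemma \ref{lem:op} and a union bound show that, with probability at least $1-de^{-n/2}$,
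\[
\Big\|\sum_{k<j}c_kx^k(x^k)^\top\Big\|_2\le2\sum_{k<j}c_k+8n\max_kc_k\qquad\text{for all }j.
\]
If also $\|L\|_2\le K$, then Condition \ref{c:budget} gives $\|\Sigma_j\|_2\le1/2\le1-\omega_j^2/R_j$ for all $j$. So the coupling fails with probability at most $\epsilon_1$. This proves (a).

For (b), put $\beta_j=\omega_j^2/R_j\le1/2$. The Kullback--Leibler divergence of $\mathbf X^*$ from $\mathbf G$ is $\frac n2\sum_j(-\beta_j-\log(1-\beta_j))\le\frac n2\sum_j\beta_j^2$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
Since $(q+p_2)/q=e^H$, we have $\|\omega\|_2^2=\psi_0-\psi_{p_2}=1-e^{-\gamma}$. We also have $\sum_l(q+l)^{-1}\le H$, which gives the bound on the weights.

Fix $j=(u,l)$. The coordinates are ordered by $l$, so $R_j\ge\psi_l$. As $\kappa\le1/4$ and $q+l\ge2$,
\[
\psi_{l-1}-\psi_l=\psi_l\Big[\Big(1+\frac1{q+l-1}\Big)^\kappa-1\Big]\le\frac{2\kappa\psi_l}{q+l}.
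\]
Hence $\omega_j^2/R_j\le2\kappa/(p_1(q+l))\le1/2$. Squaring and summing gives
\[
\sum_j\frac{\omega_j^4}{R_j^2}\le\frac{4\kappa^2}{p_1q}\le\frac{4\gamma^2e^H}{d},
\]
where we used $p_1q\ge de^{-H}$. Since $m_j^2=\lambda/\sqrt{p_1H(q+l)}$ and $\nu=2\kappa\sqrt H/\lambda$, we also get
\begin{equation}\label{eq:c}
c_j\le\frac{\nu\psi_l}{\sqrt{p_1(q+l)}},\qquad \frac{c_j}{R_j^2}\le\frac{\nu}{\psi_l\sqrt{p_1(q+l)}}.
\end{equation}
The quantity $\psi_l\sqrt{q+l}$ increases with $l$ and equals $\sqrt q$ at $l=0$. So $c_j\le c_j/R_j^2\le\nu/\sqrt{p_1q}\le\mu$. Summing the first bound in \eqref{eq:c} over the columns up to $l$ gives
\[
\sum_{k<j}c_k\le\nu\sqrt{p_1}\,q^\kappa\int_0^{q+l}x^{-1/2-\kappa}\,{\rm d}x\le4\nu\,\psi_l\sqrt{p_1(q+l)}.
\]
When this is multiplied by the second bound in \eqref{eq:c}, all dependence on $l$ cancels and leaves $4\nu^2$. The displayed expression in Condition \ref{c:budget} is therefore at most $\mu K+8\nu^2+8n\mu^2$.
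\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
For each data set, draw independent Haar orthogonal matrices $P,Q$ and replace every $X_i$ by $PX_iQ^\top$. Run the estimator and rotate its output back to obtain $\widehat\Gamma$. For the good data set, the rotated parameter is a uniformly random rank one matrix. So $\langle\widehat\Gamma,w\rangle^2\ge\theta d^{-2/5}$ with probability at least $\pi-o(1)$.

For each $\widehat\Gamma$ put $z_j=\widehat\Gamma_j\omega_j/m_j$ and compute $z^\top A'z/\|z\|_2^2$. Accept if any of these statistics exceeds $d^{0.05}/2$. The noise in $A'$ is independent of $z$. Under $H_0$ each statistic is therefore $\cN(0,1)$, and a union bound shows that the test accepts with probability $o(1)$. Under $H_1$, given $\xi$ and $z$, the statistic is Gaussian with unit variance and mean
\[
\frac{\langle z,m\odot s\rangle^2}{\|z\|_2^2}\ge\frac{\langle\widehat\Gamma,w\rangle^2}{\max_jc_j}.
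\]
This is at least $d^{0.05}$ when the estimator succeeds. So the test accepts with probability at least $\pi-o(1)$.
\end{proof}

\appendix
\section{Proofs about Mixed Regression}\label{app:mlr}
\subsection{Proof of Proposition \ref{prop:upper}}
Let $\phi$ be the standard Gaussian density and let $f(y)=\mathbf 1\{|y|>1\}-\Pr(|Y|>1)$. For a unit vector $z$ put $Q(z)=n^{-1}\sum_if(Y_i)\langle X_i,z\rangle^2$. By \eqref{eq:cond},
\[
\EE Q(z)=\EE[f(t)(t^2-1)]\,\langle z,w\rangle^2=2\phi(1)\langle z,w\rangle^2.
\]
The summands have bounded sub-exponential norm. By Bernstein's inequality, for $k\le n$ and any $e^k$ fixed unit vectors, all deviations $|Q(z)-\EE Q(z)|$ are at most $C\sqrt{k/n}$ with probability at least $1-2e^{-k}$.

For (a), maximize $Q$ over a $\zeta/2$-net of the unit norm matrices of rank at most $r$. There is such a net of size at most $(18/\zeta)^{r(p_1+p_2+1)}$ \citep[Lemma 3.1]{cp}. Some net point has $\langle z,w\rangle^2\ge(1-\zeta^2/4)\theta$. For large $C_\zeta$, the maximizer then has $\langle z,w\rangle^2\ge(1-\zeta^2/2)\theta$, and $\sqrt\theta z$ has the required accuracy.

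For (b), a $1/4$-net of the sphere shows that the matrix of the form $Q$ is within $C\sqrt{d/n}$ of $2\phi(1)ww^\top$ in spectral norm. Its top eigenvector, multiplied by $\sqrt\theta$, therefore suffices when $n\ge C_\zeta d/\theta^2$.

Finally, $M=n^{-1}\sum_i{\rm sign}(Y_i)X_i$ has mean $\sqrt{2/\pi}\,\delta\,\Gamma^*$. For unit $u,v$, the variable $u^\top Mv$ is an average of independent variables of bounded sub-Gaussian norm. Nets of the two spheres give $\|M-\EE M\|_2\le C\sqrt{(p_1+p_2)/n}$ with probability $1-o(1)$. The best rank $r$ approximation of $M$ is within $2\sqrt{2r}\,\|M-\EE M\|_2$ of $\EE M$ in Frobenius norm. Dividing by $\sqrt{2/\pi}\,\delta$ gives the second bound. \qed

\subsection{Proof of Lemma \ref{lem:sorted}}
Sort the seeds by decreasing absolute value and place them in the grid $I\times J$ row by row. This assignment is injective and depends only on the absolute values.

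The variable $e^{g_i^2/8}$ has mean $\sqrt{4/3}$ and second moment $\sqrt2$. By Chebyshev's inequality, $\sum_ie^{g_i^2/8}\le2n$ with probability at least $1-1/n$. On this event, the $k$th largest value of $g_i^2$ is at most $8\log(2n/k)$. So every seed in row $i$ has square at most $b_i$, where
\[
b_1=8\log(2n),\qquad b_i=8\log\frac{2n_1}{i-1}\quad(2\le i\le n_1).
\]
Since $\int_0^1\log^2(2/x)\,{\rm d}x<\infty$, we have $n_1\le\sum_ib_i^2\le Cn_1$. Put $a_i^4=\lambda b_i^2/\sum_kb_k^2$ on $I$, and $a_{i'}^4=\lambda/n_1$ on $J$. The claimed bounds on the weights follow. Moreover $h_{(i,i')}^2\ge\lambda b_i/(\sqrt C\,n_1)$, so $\|L\|_2\le\sqrt C\,n_1/\lambda$. \qed

\subsection{Proof of Lemma \ref{lem:random}}
Let $S_e=\sum_{i:\,e(i)=e}g_i^2$. Then $\EE\exp(S_e/4)=(1+(\sqrt2-1)/n_0)^n\le\exp(n/(2n_0))$. By Markov's inequality and a union bound, $\max_eS_e\le2n/n_0+4\log(pn_0)$ with probability at least $1-1/p$. Divide by $h_e^2=\lambda/n_1$. \qed

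\section{Proofs about Phase Retrieval}\label{app:pr}
\subsection{Proof of Lemma \ref{lem:pr}}
We cancel the noise inside the link by adding imaginary noise, an idea of \citet{stef}. Put $M=\log n$, $\rho=12M^3/\tau$ and $z=\langle X,\Gamma^*\rangle/\|\Gamma^*\|_F$, and take $n$ large. The rescaled response is $z'=Y/\sqrt\theta=\pm(z+\zeta/\rho)$, where $\zeta\sim\cN(0,1)$ is independent of $X$. The target conditional density of the response is $F_y(z)=\tau^{-1}\phi((y-z^2)/\tau)$, which is an entire function of $z$.

For each sample, draw independent $\chi,\zeta'\sim\cN(0,1)$ and set
\[
y=z'^2+\tau\chi,\qquad D=\frac{(z'+{\rm i}\zeta'/\rho)^2-z'^2}{\tau},\qquad Q=\frac{F_y(z'+{\rm i}\zeta'/\rho)}{F_y(z')}=e^{\chi D-D^2/2}.
\]
Let $E$ be the event that $|z'|,|\zeta'|,|\chi|\le M$. The first two inequalities give $|D|\le3M^2/(\rho\tau)=1/(4M)$. Hence $|Q-1|\le1/2$ on $E$. Keep the pair $(X,y)$ with probability $\mathbf 1_E\,{\rm Re}(Q)/2$.

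Changing the sign of $z'$ only conjugates $Q$, so we may take $z'=z+\zeta/\rho$. The procedure depends on $X$ only through $z$. It therefore suffices to study the law of $(z,y)$. The kept pairs have sub-probability density $\phi(z)G(z,y)/2$, where
\[
G(z,y)=\EE_{\zeta,\zeta'}\Big[\mathbf 1_E\ {\rm Re}\,F_y\Big(z+\frac{\zeta+{\rm i}\zeta'}{\rho}\Big)\Big].
\]
Here $\chi=(y-z'^2)/\tau$ in the definition of $E$, and the integrand is nonnegative.

Suppose $|z|\le M/2$ and $|y-z^2|\le\tau M/2$. This region has target probability at least $1-4e^{-M^2/8}$. In it, $E$ holds on the whole disc $\zeta^2+\zeta'^2\le M^2$. The mean value property of $F_y$ on that disc gives
\[
G(z,y)\ge(1-e^{-M^2/2})F_y(z).
\]
On the other hand, $\EE_\chi Q=1$ for every complex $D$. For $|D|\le1/(4M)$, the Cauchy--Schwarz inequality gives $\EE_\chi[|Q|\mathbf 1\{|\chi|>M\}]\le Ce^{-M^2/4}$. So $\phi G$ has total mass at most $1+Ce^{-M^2/4}$.

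It follows that a sample is kept with probability $1/2+o(1)$. It also follows that the law of a kept sample is within total variation $Ce^{-M^2/8}=o(1/n)$ of the target. With probability $1-o(1)$, at least $n$ of the $3n$ samples are kept. Output the first $n$ of them. \qed

\section{Supporting Lemmas}\label{app:supp}
\begin{lemma}\label{lem:op}
Let $x^1,\dots,x^j$ be independent $\cN(0,I_n)$ vectors and let $c_k\ge0$. With probability at least $1-e^{-n/2}$,
\[
\Big\|\sum_kc_kx^k(x^k)^\top\Big\|_2\le2\sum_kc_k+8n\max_kc_k.
\]
\end{lemma}
\begin{proof}
Let $\mathbf G$ have columns $x^k$, and let $S={\rm diag}(\sqrt{c_k})$. The Chevet--Gordon inequality states that $\EE\|\mathbf GS\|_2\le\|S\|_F+\sqrt n\|S\|_2$ \citep[Proposition 10.1]{hmt}. The map $\mathbf G\mapsto\|\mathbf GS\|_2$ is $\|S\|_2$-Lipschitz. By Gaussian concentration, $\|\mathbf GS\|_2\le\|S\|_F+2\sqrt n\|S\|_2$ with probability at least $1-e^{-n/2}$. Squaring gives the claim.
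\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ld}]
For a random signal $S$ in additive standard Gaussian noise, the squared norm in question is $\sum_{k\le D}\EE\langle S,S'\rangle^k/k!$, where $S'$ is an independent copy of $S$ \citep{kwb}. In our case $\langle S,S'\rangle$ has the law of $(\sum_ia_i^2\xi_i)^4$. The even moments of a Rademacher sum are at most those of a Gaussian of the same variance, which here is $\Lambda$. So for $1\le k\le D$, the $k$th term is at most
\[
\frac{(4k-1)!!\,\Lambda^{2k}}{k!}\le\frac{(2k\Lambda)^{2k}}{k!}\le(4ek\Lambda^2)^k\le4ek\Lambda^2\,2^{-(k-1)}.
\]
These terms sum to at most $16e\Lambda^2\le44\Lambda^2$.
\end{proof}
\end{document}
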